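# A Finite Case-Split Graph for Arbitrary Word Equations and Their Most General Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The case-split rule (Nielsen transformation) turns a quadratic word equation into a finite graph whose successful paths give exactly the most general solutions. For other equations this graph is usually infinite. We show that every system of word equations has a finite graph with the same property. We rename the occurrences of each variable apart, allow any equation to be split, and add one rule for periodic equations. On an input of size $n$, no variable then needs to occur more than $O(n)$ times in a side. The result is an automaton labelled by substitutions, constructible in polynomial space, that accepts exactly the most general non-erasing solutions, up to renaming. Without the additional rule, an exponential bound on occurrences suffices to decide satisfiability. As an application, we decide whether the length abstraction of a conjunction of word equations and regular constraints is exact, that is, whether every vector of lengths that it allows comes from a model. Without regular constraints, this takes polynomial space.

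## 1 Introduction

String solvers are used in symbolic execution and program verification, and most of them treat word equations by the *case-split* rule. Given an equation $xu=yv$, the rule compares the lengths of $x$ and $y$, applies one of the substitutions $x\mapsto y$, $x\mapsto yx$, $y\mapsto xy$, and cancels the common first symbol. If the equation is *quadratic*, meaning that no variable occurs more than twice, it never grows and the proof graph is finite.

Consider instead $xxy=yxx$. Repeating the case $x\mapsto yx$ produces
$$xyxy=yxyx,\qquad xy^2xy=yxy^2x,\qquad xy^3xy=yxy^3x,\qquad\dots$$
Chen et al. (2023) explore such graphs symbolically, by regular model checking. Their procedure terminates on quadratic systems. In general, it is complete if the permitted number of occurrences doubles in every iteration, and it need not terminate. They leave a symbolic encoding of a terminating algorithm as future work.

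Terminating algorithms of other kinds are known (Makanin, 1977; Plandowski, 2004; Jeż, 2016), and so are finite descriptions of all solutions. The case-split graph has a further property: it identifies two letters only when the lengths force it to. Its successful paths therefore give exactly the most general, or *principal*, solutions. In our example these are $x\mapsto z^i$, $y\mapsto z^j$ with $i$ and $j$ coprime.

This property matters when we ask what the lengths imply. Regard two constants $a$ and $b$ as variables of length one. For any lengths that balance the equations, *some* solution makes $a$ and $b$ equal, since we may use a single letter everywhere. The lengths force a clash between $a$ and $b$ only if their *principal* solution makes them equal.

We obtain a finite graph with this property for all systems, using two ideas. First, we give every occurrence its own variable, so that the example becomes
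$$x_1x_2y_1=y_2x_3x_4\ \wedge\ x_1=x_2\ \wedge\ x_2=x_3\ \wedge\ x_3=x_4\ \wedge\ y_1=y_2,$$
and we split equations with long values before those with short values. A split can then create many occurrences only if the value of the split equation is highly periodic. Second, we postpone these periodic equations until nothing else can be split. We then wind a whole group of them around one cycle of fresh variables.

The paper proceeds stepwise.

- In Section 3, we show that case splits alone decide satisfiability, with at most $2^{O(n)}$ occurrences of each variable in a side (Theorem 4).
- In Section 4, we add the periodic rule. The bound drops to $O(n)$, and no solution is lost (Theorem 7).
- In Section 5, we encode that rule by a finite automaton. This gives the main result: the principal non-erasing solutions of any system are exactly the substitutions accepted by an automaton constructible in polynomial space (Theorem 11).
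- In Section 6, we add constants and regular constraints, and we decide whether the length abstraction is exact (Theorem 13). This is a $\forall\exists$ question about lengths. By contrast, satisfiability with linear length constraints is undecidable (arXiv:2612.13897; arXiv:2612.41401).

## 2 Preliminaries

We write $w[i]$ for the $i$-th letter of a word $w$. We use the theorem of Fine and Wilf (1965) in the following form: two bi-infinite words with periods $g$ and $g'$ that agree on $g+g'$ consecutive positions are equal.

### 2.1 String Constraints and Systems

A *string constraint* is a conjunction of word equations, with constants from a finite non-empty alphabet $\Sigma$, and of regular constraints $x\in L_x$. Its *models* assign words of $\Sigma^*$ to the variables.

We mostly work with a simpler object. A *system* $S$ has a finite set $X$ of variables and a finite list of equations $U=V$ with $U,V\in X^+$. The words $U,V$ are the *sides* of the equation, and their first letters are its *heads*. The *size* of $S$ is $|X|$ plus the total length of the sides. Its *width* is the largest number of occurrences of one variable in one side. A system without equations is *solved*.

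A *solution* is a morphism $\sigma\colon X^+\to A^+$, for any alphabet $A$, with $\sigma(U)=\sigma(V)$ for all equations. Its *instances* are the morphisms $\alpha\circ\sigma$ with $\alpha$ non-erasing. A solution is *principal* if the only solutions of which it is an instance are its renamings.

A *weight* is a map $\ell\colon X\to\mathbb N_{>0}$, extended additively to words, with $\ell(U)=\ell(V)$ for each equation $e$. We denote this common value by $\ell(e)$. The lengths of a solution form a weight.

To pass from a string constraint to a system, we guess the empty variables and delete them. We drop equations $\varepsilon=\varepsilon$, and we reject the guess if it empties exactly one side of an equation or violates a regular constraint. We then replace each constant $a$ by a variable $x_a$ with $L_{x_a}=\{a\}$. The regular constraints are kept aside until Section 6.

### 2.2 Tight Steps

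A *step* $S\xrightarrow{\theta}S'$ consists of a morphism $\theta\colon X^+\to X'^+$ and, for each equation $U=V$ of $S$, factorisations
$$\theta(U)=WU',\qquad\theta(V)=WV',$$
where $U'$ and $V'$ are both empty or both non-empty. The equations of $S'$ are the non-empty ones among the $U'=V'$. We say that $W$ is *cancelled*.

For $1\le i\le|\theta(z)|$, we call $(z,i)$ an *occurrence in $\theta$* of the variable $\theta(z)[i]$. Each letter of $\theta(U)$ or $\theta(V)$ comes from such an occurrence. For $j\le|W|$, we *pair* the occurrences that give the $j$-th letters of $\theta(U)$ and $\theta(V)$. The step is *tight* if

- **(T1)** every variable of $X'$ is the last letter of some $\theta(z)$, and
- **(T2)** any two occurrences in $\theta$ of the same variable are connected by a sequence of pairs.

**Lemma 1.** *Tight steps are closed under composition. Let $\pi$ be a tight step from $S$ to a solved system with variables $Z$. Then $\pi$ is a principal solution of $S$. Moreover, for each $\ell'\colon Z\to\mathbb N_{>0}$, the solutions of $S$ with lengths $\ell'\circ\pi$ are exactly the $\alpha\circ\pi$ with $|\alpha(z)|=\ell'(z)$ for all $z\in Z$.*

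*Proof.* An occurrence in $\theta'\circ\theta$ consists of an occurrence of some $z'$ in $\theta$ and an occurrence $(z',i)$ in $\theta'$. The pairs of the first step connect all those with the same second component, and every pair of the second step lifts to a pair of the composition. This gives (T2), and (T1) is clear.

Let $\sigma$ be a solution with lengths $\ell'\circ\pi$. Cut each $\sigma(x)$ into pieces according to $\pi(x)$ and $\ell'$. Paired occurrences receive equal pieces, so (T2) gives $\sigma=\alpha\circ\pi$. Conversely, every instance of $\pi$ is a solution.

Finally, let $\pi=\alpha\circ\beta$, where $\beta$ is a solution that uses all letters of its alphabet. Label an occurrence in $\pi$ by $(b,i)$ if it is the $i$-th letter of a block $\alpha(b)$. Paired occurrences have equal labels, so the label depends only on the variable. By (T1), it has the form $(b,|\alpha(b)|)$. Hence $\alpha$ maps letters to letters injectively. ∎

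### 2.3 Nielsen Transformation

A *case split* acts on any one equation $xu=yv$ of a system. If $x=y$, then $\theta$ is the identity. Otherwise $\theta$ is one of $x\mapsto y$ (which removes the variable $x$), $x\mapsto yx$, and $y\mapsto xy$. The first letter of the chosen equation is cancelled, provided that this does not leave exactly one side empty.

Case splits are tight. A weight $\ell$ selects one case by comparing $\ell(x)$ with $\ell(y)$, and then $\ell=\ell'\circ\theta$ for a weight $\ell'$ of the new system.

The *linearisation* $S^\circ$ replaces the occurrences of each variable $x$ by distinct copies $x_1,\dots,x_j$ and adds the equations $x_i=x_{i+1}$. Variables without occurrences are kept. The solutions of $S$ and $S^\circ$ correspond bijectively, preserving lengths and instances, and we identify them. If $S$ has size $n$, then $S^\circ$ has width at most one, at most $n$ variables, and at most $2n$ equations.

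### 2.4 Automata over Morphisms

In our automata, each state has a finite alphabet. A transition is labelled by a morphism, possibly erasing, from words over the alphabet of its source to words over that of its target. A path from the initial state to a final state with labels $\theta_1,\dots,\theta_j$ *accepts* $\theta_j\circ\dots\circ\theta_1$.

## 3 Solving Word Equations using Case Splits

In this section, we give an invariant that holds for $S^\circ$ and survives suitably chosen splits. We then show that it ties growth in width to periodicity.

### 3.1 Coherent Systems

Call $z'$ a *successor* of $z$ if $zz'$ is a factor of a side. View each equation as an edge between its heads. A *chain* is a path, possibly empty, in the resulting graph.

Fix a weight $\ell$. For a variable $z$ that occurs in $S$, its *depth* $\delta(z)$ is the largest weight of a suffix of a side that starts with $z$. An equation $e$ is *maximal* if both of its heads have depth $\ell(e)$. An equation of largest weight is always maximal.

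The pair $(S,\ell)$ is *coherent* if, for each $z$, any two successors of $z$ are joined by a chain whose equations all have weight at least $\delta(z)-\ell(z)$. In $S^\circ$ no variable has two successors, so $(S^\circ,\ell)$ is coherent for every $\ell$.

**Lemma 2.** *Let $(S,\ell)$ be coherent. Let $(S',\ell')$ result from the split, selected by $\ell$, of a maximal equation $e$ with heads $x,y$.*

1. *If $z'$ is a successor of $z$ in $S$, then $\delta(z')\ge\delta(z)-\ell(z)$.*
2. *$(S',\ell')$ is coherent.*
3. *Suppose that $S$ has width at most $K$ and $S'$ does not. Then some side of $S$ has a non-empty factor $w$ that starts with $x$ or $y$, is followed by $x$ or $y$, and satisfies $\ell(w)\le\ell(e)/K$.*

*Proof.* (1) If $z'$ is the only successor, it is the second letter of the heaviest suffix starting with $z$. Otherwise $z'$ is a head of an equation of weight at least $\delta(z)-\ell(z)$.

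(2) Write $e$ as $xu=yv$ with $\ell(x)\ge\ell(y)$, and put $L=\ell(e)$. Let $h(z)$ be the first letter of $\theta(z)$. We have $h(x)=h(y)$, and all other equations keep their weights. So $h$ maps each chain, with $e$ omitted, to a chain of $S'$.

Suppose that $z$ occurs in $\theta$ only as the last letter of $\theta(z)$. Then its new successors are images under $h$ of its old ones, and $\delta'(z)-\ell'(z)\le\delta(z)-\ell(z)$. Hence coherence holds at $z$.

This leaves only $y$, in the case $x\ne y$. By maximality $\delta'(y)\le L$, so equations of weight at least $L-\ell(y)$ suffice. The remainder $e'$ of $e$ has exactly this weight.

- For $x\mapsto yx$, the successors of $y$ are images of its old successors and possibly $x$. The equation $e'$ joins $x$ to $h(v[1])$, and $v[1]$ is an old successor of $y$.
- For $x\mapsto y$, the successors of $y$ are images of old successors of $x$ or of $y$. The equation $e'$ joins $h(u[1])$ to $h(v[1])$ and so connects the two groups. If $u=v=\varepsilon$, then $x$ and $y$ have no successors, by maximality.

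(3) Some side of $S$ has at least $K+1$ occurrences of $x$ and $y$ together. Each starts a suffix of weight at most $L$. One of the gaps between consecutive occurrences therefore has weight at most $L/K$. ∎

### 3.2 Windows

Coherence implies that all suffixes starting with the same variable have prefix-comparable values. We will also need this when the equations hold only on a prefix, so we state it more generally.

A *profile* of $S$ consists of a set $Y$ of variables, a set $F$ of equations, and positive integers $m(z),d(z)$ for $z\in Y$ and $k(e)$ for $e\in F$. A variable $z\in Y$ is *inner* if $d(z)>m(z)$, and *outer* otherwise. For inner $z$, put $s(z)=d(z)-m(z)$. We require:

- **(P1)** Each head $x$ of an equation $e\in F$ lies in $Y$ and has $d(x)\ge k(e)$.
- **(P2)** Each inner $z$ has a successor. Every successor $z'$ lies in $Y$ and has $d(z')\ge s(z)$. Any two successors are joined by a chain of equations $e\in F$ with $k(e)\ge s(z)$.

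By Lemma 2(1), a coherent pair has the *full profile* $(m,d,k)=(\ell,\delta,\ell)$, defined on all equations and all variables that occur in them.

A morphism $\lambda$ *fits* a profile if $|\lambda(z)|=m(z)$ for all $z\in Y$ and, for each equation $e\colon U=V$ in $F$, the words $\lambda(U)$ and $\lambda(V)$ have a common prefix of length $k(e)$.

**Lemma 3.** *If $\lambda$ fits a profile, there are words $\omega_z$ of length $d(z)$, for $z\in Y$, such that*

1. *one of $\omega_z$ and $\lambda(z)$ is a prefix of the other;*
2. *$\omega_z$ is a prefix of $\lambda(z)\omega_{z'}$ whenever $z$ is inner and $z'$ is a successor of $z$;*
3. *$\omega_x$ and $\omega_y$ agree on their first $k(e)$ letters whenever $x,y$ are the heads of $e\in F$.*

*Proof.* We define the $i$-th letters and prove (3) at index $i$ by induction on $i$. Let $i\le d(z)$. If $i\le m(z)$, put $\omega_z[i]=\lambda(z)[i]$. Otherwise put $\omega_z[i]=\omega_{z'}[i-m(z)]$ for a successor $z'$. The choice of $z'$ does not matter, by (3) at index $i-m(z)$ applied along a chain from (P2).

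By the same induction, $\omega_z[i]=\lambda(u)[i]$ for every suffix $u$ of a side that starts with $z$ and has $|\lambda(u)|\ge i$. Taking for $u$ the two sides of $e$ gives (3) at index $i$. ∎

We call $\omega_z$ the *window* of $z$.

### 3.3 A Cut-Off for the Nielsen Transformation

**Theorem 4.** *Let $K\ge1$, and let $\sigma$ be a solution of $S$ in which no value of a side contains the $K$-th power of a non-empty word. Then some sequence of case splits leads from $S^\circ$ to a solved system through systems of width at most $K$, and $\sigma$ is an instance of its composition.*

*Proof.* Take the lengths of $\sigma$ as the weight, and always split an equation of largest weight. The solution factors through each split, and the new values of the sides are suffixes of the old ones. The total weight of the equations decreases, so we reach a solved system. Coherence holds throughout.

Suppose that the width first exceeds $K$ when we split $e\colon U=V$, with heads $x,y$. Take $w$ from Lemma 2(3). Apply Lemma 3 to the full profile and the current solution $\lambda$. Then $\omega_x=\omega_y=\lambda(U)$. Applying Lemma 3(2) along $w$ shows that $\lambda(U)$ is a prefix of $\lambda(w)\lambda(U)$. Since $K\ell(w)\le\ell(e)$, the word $\lambda(U)$ starts with $\lambda(w)^K$, a contradiction. ∎

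Kościelski and Pacholski (1996) proved that a satisfiable word equation of length $n$, with constants, has a model in which all powers in the values of the sides have exponent $2^{O(n)}$. Hence we may discard every system whose width exceeds a fixed bound $2^{O(n)}$. Only finitely many systems remain, so the search terminates.

Constants are handled by marking the copies of $x_a$ with $a$. The case $x\mapsto yx$ is forbidden if $x$ is marked. The case $x\mapsto y$ passes the mark of $x$ to $y$, and is forbidden if their marks differ.

## 4 Handling Periodic Equations

Theorem 4 says nothing about solutions with high powers. In this section, we add a rule that covers them and lowers the bound on the width.

### 4.1 The Wrap Rule

A profile determines *links* between the variables of $Y$:

- from each inner $z$ to each of its successors, a link with *offset* $m(z)$ and *strength* $s(z)$;
- between the heads of each $e\in F$, a link with offset $0$ and strength $k(e)$, which may be directed either way.

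The strength of a link is at most the value of $d$ at either end. By Lemma 3, a link from $z$ to $z'$ with offset $o$ and strength $s$ means that $\omega_z[o+i]=\omega_{z'}[i]$ for $1\le i\le s$.

Let $e\in F$ have heads $x,y$ with $k(e)=d(x)=d(y)$. A *seed* at $x$ is a non-empty factor $w$ of a side that consists of inner variables, starts with $x$ or $y$, is followed by $x$ or $y$, and satisfies $2m(w)\le d(x)$. As in Theorem 4, the window $\omega_x$ then has period $m(w)$. We record this by a *loop* at $x$ with offset $c(x)=m(w)$.

In a connected graph of links and loops, the *period* is the greatest common divisor of the offsets of closed walks. An edge traversed backwards counts negatively.

A *certificate* for a profile consists of the following data.

- A spanning forest of $Y$, with a seed at each root. Every other variable $z$ is entered from its parent by a link of strength $d(z)$.
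- An enumeration $1,\dots,J$ of the remaining links. Let $G_j$ consist of the forest, the loops of the roots, and the first $j$ of these links.

We require that $G_J$ is connected and that all *tests* succeed: for each $j$, both ends of link $j$ lie in components of $G_{j-1}$ whose periods are at most half the strength of that link. The certificate is *sorted* if the enumeration has non-increasing strengths.

Let $q$ be the period of $G_J$. Choose *phases* $\varphi\colon Y\to\mathbb Z_q$ such that $\varphi(z')=\varphi(z)+o$ for every link from $z$ to $z'$ with offset $o$.

**Lemma 5.** *If $\lambda$ fits a profile with a certificate, there is a function $\rho$ on $\mathbb Z_q$ such that $\omega_z[i]=\rho(\varphi(z)+i)$ for all $z\in Y$ and $1\le i\le d(z)$.*

*Proof.* We prove the corresponding statement for every component of $G_j$, with its own period and phases. It holds for $G_0$: the window of a root has the period of its loop, and each other window is a factor of its parent's window at the offset of the link.

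Now add a link from $z$ to $z'$ with offset $o$. Let $g,g'$ be the periods of their components, and view the corresponding functions $\rho,\rho'$ as bi-infinite words. The words $i\mapsto\rho(\varphi(z)+o+i)$ and $i\mapsto\rho'(\varphi(z')+i)$ agree on at least $g+g'$ consecutive positions. By Fine and Wilf, they are equal.

If the components differ, this word has period $\gcd(g,g')$, and we align their phases. If they coincide, it has period $\gcd(g,\varphi(z)+o-\varphi(z'))$. In both cases this is the period of the new component. ∎

Now take a profile with a certificate such that

- $m(z)=d(z)+1$ for every outer $z$, and
- every element of $\mathbb Z_q$ equals $\varphi(z)+m(z)$ for some inner $z$.

Replace the inner variables by fresh variables $r_i$, for $i\in\mathbb Z_q$, and put
$$
\theta(z)=\begin{cases}
r_{\varphi(z)+1}\cdots r_{\varphi(z)+m(z)} & \text{if $z$ is inner},\\
r_{\varphi(z)+1}\cdots r_{\varphi(z)+d(z)}\,z & \text{if $z$ is outer},\\
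z & \text{if } z\notin Y.
\end{cases}
$$
The *wrap* applies $\theta$ and cancels the first $k(e)$ letters of each $e\in F$. It is allowed if both sides of each such equation have more than $k(e)$ letters after the substitution. The second condition above ensures that the number of variables does not grow.

Give $r_i$ the *index* $i$, and give an outer $z$ the index $\varphi(z)+m(z)$. Let $u$ be a suffix of a side that starts with $z\in Y$. Induction along $u$, using (P2), shows:

> **(∗)** For $i\le\min(d(z)+1,|\theta(u)|)$, the letter $\theta(u)[i]$ has index $\varphi(z)+i$. If also $i\le d(z)$, it is $r_{\varphi(z)+i}$.

**Lemma 6.** *Every wrap is a tight step.*

*Proof.* By (∗) and (P1), the cancelled prefixes of the two sides agree. Condition (T1) holds by construction. For (T2), obtain $\lambda$ from $\theta$ by replacing each occurrence with its connected class under pairing. Then $\lambda$ fits the profile. By Lemma 5, every occurrence of $r_i$ has the class $\rho(i)$. Each of the other variables occurs only once in $\theta$. ∎

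**Example.** Consider $yx=xz\wedge y'x=xz'$. Let $y,y'$ be inner, with $m(y)=i$ and $m(y')=j$ coprime. Let $x$ be outer, and give all of $d$ and $k$ the same value $t\ge3\max(i,j)$. The roots $y,y'$ have the seeds $y,y'$, and $q=1$. The wrap is $y\mapsto r^i$, $y'\mapsto r^j$, $x\mapsto r^tx$. It leads to $r^ix=xz\wedge r^jx=xz'$.

### 4.2 Linear Width Suffices

Fix $N$, and put $\kappa=7(2N+1)$ and $K=2\kappa+1$. A system is *small* if it has at most $N$ variables, at most $N$ equations, and width at most $K$.

**Theorem 7.** *Let $(S,\ell)$ be coherent, with $S$ small and not solved. Then there is a step $S\xrightarrow{\theta}S'$, which is a case split or a wrap with a sorted certificate, and a weight $\ell'$ with $\ell=\ell'\circ\theta$, such that $S'$ is small and $(S',\ell')$ is coherent. The total weight of the equations decreases.*

*Proof.* If splitting some maximal equation keeps the width at most $K$, we are done by Lemma 2. Assume that no maximal equation has this property. We construct a wrap, starting from the full profile.

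*Step 1: the forest.* Take a heaviest suffix starting with $z$. If it is preceded by a variable $t$, make $t$ the parent of $z$. The link has strength at least $\delta(z)$, and so exactly $\delta(z)$.

Otherwise $z$ is a head of an equation of weight $\delta(z)$. If the other head is deeper, make it the parent. If not, the equation is maximal, and we make $z$ a root. Lemma 2(3) gives it a seed with
$$c(z)\le\delta(z)/K.\tag{1}$$
Parents are strictly deeper than their children, so we obtain a forest.

*Step 2: the scale.* Let $\Gamma_\tau$ consist of the forest, the loops, and all links of strength greater than $\tau$. Every component contains a loop, so the periods are positive and bounded. Let $p$ be the largest positive integer such that $\Gamma_{\kappa p}$ has a component of period at least $p$. Then
$$\text{for }\tau\ge\kappa p,\text{ every component of }\Gamma_\tau\text{ has period at most }\tau/\kappa.\tag{2}$$
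Indeed, a component of period $g>\tau/\kappa$ would contain a component of $\Gamma_{\kappa g}$, whose period is a multiple of $g$. As $g>p$, this contradicts the choice of $p$. In particular, $\Gamma_{\kappa p}$ has a component of period exactly $p$.

There are at most $2N$ different strengths. So we can choose an integer $T$ with
$$\kappa p\le T-p,\qquad T+6p\le2\kappa p,\qquad\text{no strength in }(T-p,\,T+6p).\tag{3}$$
By Step 1 every depth is a strength, so no depth lies in this interval either.

Let $Q$ be a component of $\Gamma_T$ inside a component of $\Gamma_{\kappa p}$ of period $p$. The period of $Q$ is a multiple of $p$, and it is less than $2p$ by (2). Hence it is $p$.

Put $Y=\{z\in Q:\delta(z)>T\}$, and let $F$ consist of the equations of weight greater than $T$ with heads in $Y$. A link of strength greater than $T$ has both ends in $Y$ or neither. The rest of $Q$ consists of subtrees attached only by forest links. So the loops and the links of strength greater than $T$ form a connected graph on $Y$, of period $p$.

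Call $z\in Y$ *deep* if $\delta(z)-\ell(z)>T$. For a root $x\in Q$ we have $p\mid c(x)$. By (1) and (3),
$$\delta(x)-2c(x)\ge(K-2)p>T.\tag{4}$$
The links along its seed have strength at least $\delta(x)-c(x)$, by Lemma 2(1). So $x\in Y$, its equation lies in $F$, and its seed consists of deep variables.

*Step 3: the new profile.* Choose integers $\psi(z)$, for $z\in Y$, that respect the offsets of this graph modulo $p$. Call an integer a *cut* if it is congruent modulo $p$ to $\psi(z)+\ell(z)$ for some deep $z$. Each $\psi(z)$ is a cut. For a root, this follows from the last letter of its seed, and it then passes down the forest.

Let $q$ be the number of cuts modulo $p$, and let $\nu_z(t)$ count the cuts in $(\psi(z),\psi(z)+t]$. For a head $x$ of $e$, define
$$d(z)=\nu_z(\delta(z)-T),\qquad k(e)=\nu_x(\ell(e)-T),\qquad m(z)=\begin{cases}\nu_z(\ell(z))&\text{if $z$ is deep},\\ d(z)+1&\text{otherwise.}\end{cases}$$
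A link into $z'$ of old strength $s>T$ gets the new strength $\nu_{z'}(s-T)\ge6q$. So the inner variables are exactly the deep ones, and the links are exactly the old links on $Y$ of strength greater than $T$. Likewise, $d(z)\ge6q$. Offsets of closed walks are multiplied by $q/p$.

The functions $\nu_z$ are monotone, and they coincide along a chain in $F$. This gives (P1), (P2), and the equalities required of the forest and its roots. By (4), the seeds remain seeds.

*Step 4: the tests.* Sort the remaining links by non-increasing new strength, and consider one of old strength $s$. Every link on $Y$ of old strength greater than $s+2p$ has a strictly larger new strength, so it is already present.

Let $g$ be the period, in old units, of the current component of either end. By (2), and since $s\ge T+6p$ and $T+6p\le2\kappa p$,
$$g\le\frac{s+2p}{\kappa}\le\frac{s-T}{2}.$$
As $p\mid g$, the new strength is at least $2gq/p$, which is twice the new period. We have a sorted certificate of period $q$.

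*Step 5: the new weight.* Number the cuts consecutively, and let $\varphi(z)$ be the number of the cut $\psi(z)$, modulo $q$. By the definition of cuts, every residue equals $\varphi(z)+m(z)$ for an inner $z$.

Let $\ell'(r_i)$ be the distance from cut $i-1$ to cut $i$, and define $\ell'$ elsewhere by $\ell=\ell'\circ\theta$. For outer $z$, the number $\delta(z)-\ell(z)$ is zero or a strength, so it is at most $T-p$. Therefore
$$\ell'(z)\ge\ell(z)-(\delta(z)-T)\ge p.\tag{5}$$
By (∗), the letters to be cancelled from $e\in F$ weigh at most $\ell(e)-T$. So the wrap is allowed, and the remainder of $e$ weighs at least $T$. Since $F\ne\emptyset$, the total weight decreases.

We claim that
$$\text{whatever follows an occurrence of $r_i$ in a side of $S'$ weighs less than $T$.}\tag{6}$$
The occurrence comes from an occurrence of some $z\in Y$ in a side $U$ of an equation $e$. If the suffix of $U$ starting there weighs at most $T$, the claim is clear. Otherwise all links along $U$ up to that point have strength greater than $T$. Then $e\in F$, the earlier variables of $U$ are inner, and $\theta(U)$ consists of consecutive $r_j$ up to our occurrence. That occurrence was not cancelled, so the prefix ending with it weighs more than $\ell(e)-T$.

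*Step 6: the width.* Old variables gain no occurrences. A letter $r_j$ can be followed only by $r_{j+1}$ or by an outer variable. By (5), two occurrences of $r_i$ in one side are therefore at least $p$ apart in weight. By (6), there are at most $T/p+1\le K$ of them. So $S'$ is small.

*Step 7: coherence.* The two heads of an equation of $F$ have images with the same first letter, and all other equations keep their weights. Coherence at the surviving old variables thus follows as in Lemma 2(2).

The successors of $r_i$ are among $r_{i+1}$ and the outer variables of index $i+1$. Let $F'$ be the set of remainders of equations of $F$. They weigh at least $T$. By (6), it suffices to join each outer $z$ to the $r_j$ of the same index by a chain in $F'$.

Let $C$ be the set of variables joined to $z$ by such chains. By (∗), the two heads of an equation of $F'$ have the same index. So all members of $C$ have the index of $z$.

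Suppose that $C$ contains no $r_j$. Obtain $\lambda$ from $\theta$ by writing $1$ for the variables in $C$ and $0$ for all others. Increase every $d$ and $k$ by one. The inner variables and offsets stay the same, and all strengths grow by one, so we still have a profile with a certificate. The morphism $\lambda$ fits it, because the heads of an equation of $F'$ are both in $C$ or both outside it.

By Lemma 5, the word $\lambda(z)$ has period $q$. But it consists of at least $6q$ zeros followed by a one. This contradiction completes the proof. ∎

## 5 Symbolic Encoding of the Wrap Rule

There are finitely many small systems up to renaming, but the parameters of a wrap between them are unbounded. They are constrained by linear conditions and by tests on greatest common divisors. We generate them by running Euclid's algorithm symbolically, and we show that the coefficients stay bounded.

### 5.1 Templates

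Consider a wrap between small systems $S$ and $S'$. Write each side of each $e\in F$ as $uv$, where $u$ is the shortest prefix with $|\theta(u)|>k(e)$. By (∗), all letters of $u$ lie in $Y$, and all except possibly the last are inner. The *template* of the wrap records:

- the sets $Y$ and $F$, the inner variables, the chains used in (P2), the forest, the seeds, and the enumeration of the links;
- the number $q$, the phases, and each $m(z)\bmod q$;
- these factorisations $uv$, together with the numbers $m(u)-k(e)$;
- the number $m(z)$ for every $z\in Y$ that occurs in such a $v$ or in an equation outside $F$.

The numbers in the last two items lie in $[1,NK]$, since a side of $S'$ has at most $NK$ letters. A template therefore has polynomial size, and together with $S$ it determines $S'$. For $z\in Y$, it also determines words $R_z=r_{\varphi(z)+1}\cdots r_{\varphi(z)+q}$ and $u_z$ such that
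$$\theta(z)=R_z^{\eta(z)}u_z$$
for some $\eta(z)\ge0$.

We now call any such data a template if they satisfy the discrete requirements above and those of Section 4.1, and if they determine a small $S'$. These conditions can be checked in polynomial time.

Introduce non-negative integer *unknowns* $m(z)$, $d(z)$, $s(z)$, $\eta(z)$, $k(e)$, $c(x)$, and $b_1,\dots,b_J$. The strength of each link is one of these unknowns. The *linear system* of the template states:

- **(a)** positivity of $m,d,s,k$; the equation $d(z)=m(z)+s(z)$ for inner $z$ and $m(z)=d(z)+1$ for outer $z$; the equation $m(z)=q\eta(z)+|u_z|$; and the recorded values of $m(z)$;
- **(b)** the inequalities of (P1) and (P2), and the equalities for forest links and roots, each written between two unknowns;
- **(c)** $c(x)=m(w)$ and $2c(x)\le d(x)$ for each root $x$ with seed $w$;
- **(d)** the recorded values of $m(u)-k(e)$;
- **(e)** that $2b_j$ is at most the strength of link $j$.

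We turn inequalities into equations by adding slack unknowns. Consistency of the phases makes the period of $G_J$ a multiple of $q$. So a solution of the linear system defines a wrap from $S$ to $S'$ provided that

> **(G)** for each $j$, the ends of link $j$ lie in components of $G_{j-1}$ of period at most $b_j$, and $G_J$ has period at most $q$.

Conversely, every wrap with this template gives such a solution, with $b_j$ equal to half the strength, rounded down.

We *anchor* each unknown at a variable of $Y$. An unknown with argument $z$ is anchored at $z$, and $k(e)$ at a head of $e$. The unknown $b_j$ has the same anchor as the strength of link $j$. Linear equations also receive anchors, and a slack unknown takes the anchor of its equation. We write $\bar t$ for the value of an unknown $t$.

**Lemma 8.** *The linear equations can be anchored so that the following holds in every solution. If $t$ occurs in an equation, then the anchors of $t$ and of the equation are joined by links of strength at least $\bar t-NK$.*

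*Proof.* In (a), (e), and the inequality of (c), all unknowns have the same anchor.

A condition in (b) has the form $t\le t'$ or $t=t'$, where $t$ is a strength. Anchor it with $t'$. The two anchors are joined by a link of strength $\bar t$, followed in the case of $s(z)\le k(e)$ by part of a chain from (P2).

Anchor $c(x)=m(w)$ at $x$. The link of the root's equation and the links along $w$ have strength at least $d(x)-c(x)\ge c(x)$.

Anchor a condition in (d) with $k(e)$. If $u=z_1\cdots z_j$, then $z_i$ is reached along $u$, possibly after crossing the link of $e$. These links have strength at least $k(e)-m(z_1\cdots z_{i-1})\ge m(z_i)-NK$. ∎

### 5.2 The Automaton of a Template

A state consists of a stage $j\in[0,J]$, a system of linear equations with anchors, and a set of unknowns called *generators*. Initially $j=0$, the system is that of the template, and the generators are the $c(x)$. An unknown *belongs* to the component of $G_j$ that contains its anchor. There are three moves.

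- **Subtract.** Choose a generator $g$ and an unknown $t\ne g$ of the same component, where $t$ is none of $b_{j+1},\dots,b_J$. Substitute $t+g$ for $t$ in all equations. The new value of $t$ is thus its old value minus $\bar g$.
- **Link.** For each end of link $j+1$, choose a generator $g$ of its component and add $1\le g\le b_{j+1}$. If both ends lie in one component, close the link to a cycle by a simple path in $G_j$. The offset of that cycle is a linear form $f$ in the unknowns $m(z)$. Add a new generator $g_0$ with $g_0=f$ or $g_0=-f$. In either case, anchor all new equations and unknowns at an end of the link, and pass to stage $j+1$.
- **Finish.** At stage $J$, choose a solution with all values at most $q$ in which some generator is non-zero.

The labels use auxiliary letters $\langle z,t\rangle$, for $z\in Y$ and unknowns $t$.

- Entering from $S$ maps each $z\in Y$ to $\langle z,\eta(z)\rangle u_z$.
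- Subtract maps each $\langle z,t\rangle$, for the chosen $t$, to $\langle z,t\rangle\langle z,g\rangle$.
- Finish maps every $\langle z,t\rangle$ to $R_z^{\bar t}$ and leads to $S'$.

All other letters are fixed. The number of unknowns and equations is bounded by some $P$ polynomial in $N$.

**Lemma 9.** *Every path from $S$ to $S'$ through this automaton is labelled by a wrap.*

*Proof.* Follow the path backwards from the solution chosen by Finish. This gives a non-negative solution at every state, and in particular an *initial* solution of the linear system of the template. The label of the path maps $z$ to $R_z^{\eta(z)}u_z$, with the initial value of $\eta(z)$.

It remains to prove (G) for the initial solution. Compute all periods from that solution. We claim that, at every state and for every component,

- the greatest common divisor of the current values of its generators is its period, and
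- each of its unknowns $m(z)$ is congruent to its initial value modulo that period.

This holds at the start, and it is preserved by Subtract and by the merging of components. When a link closes a cycle, the current and initial values of $f$ are congruent modulo the old period. So the new generator yields the correct new period.

A positive generator is therefore at least the period of its component. The unknown $b_{j+1}$ still has its initial value when link $j+1$ is added. Hence the conditions of Link and Finish imply (G). ∎

**Lemma 10.** *Every wrap between small systems with a sorted certificate labels a path on which all coefficients are bounded in absolute value by $2^{\mathrm{poly}(N)}$, for a fixed polynomial.*

*Proof.* Start from the solution given by the wrap. We subtract $g$ from $t$ only when $\bar g\le\bar t$. This preserves the following form of Lemma 8:

> If $t$ occurs in an equation, their anchors are joined by links that lie in $G_j$ or have initial strength at least $\bar t-NK$.

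Indeed, values only decrease. If $g$ enters an equation through $t$, then $\bar g\le\bar t$ and their anchors are connected in $G_j$. The equations added by Link lie within one component of $G_{j+1}$.

*The strategy.* Before adding link $j+1$, we treat each component $C$ that contains one of its ends, with threshold $\tau=\bar b_{j+1}$. At stage $J$, we treat the only component, with $\tau=q$. In both cases the period of $C$ is at most $\tau$, and we need a generator of $C$ with value in $[1,\tau]$.

If there is none, then $C$ has two generators with values greater than $\tau$. We perform a *run* of Euclid's algorithm on them. It consists of *rounds*, in which the two serve alternately as the pivot $g$. In a round, we subtract $g$ as often as possible from every other unknown of $C$. The run stops when one of the two values is at most $\tau$.

The unknowns $b_{j+1},\dots,b_J$ are not touched, since sortedness makes them at most $\tau$. Each run either supplies the required generator or makes a generator permanently zero. So there are $O(P)$ runs in total.

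At stage $J$ we obtain a generator of value $q$. One further round with this pivot makes all values at most $q$, and Finish applies.

*Coefficients between rounds.* Suppose that all coefficients and constants are bounded by $H$ when a run starts. Fix an equation, and let $a_t$ be the coefficient of $t$. Links not yet added have strength at most $2\tau+1$. So every unknown of the equation with value greater than $(NK+3)\tau$ belongs to the component of the equation's anchor. Whether or not that component is $C$, it follows that
$$\Bigl|\sum_{t\text{ in }C}a_t\bar t\,\Bigr|\le(P+1)H(NK+3)\tau.$$
Subtractions inside $C$ do not change this sum, and they change only the coefficient of the pivot.

Put $B=(P+1)H(NK+4)$, and let $g'$ be the other generator of the run. After a round with pivot $g$, all other values in $C$ are less than $\bar g$, and $\tau\le\bar g$. Hence
$$|a_g|\le B+|a_{g'}|\,\bar g'/\bar g.$$
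Let $v_i$ be the value of the pivot in round $i$, and $v_{i+1}$ the value of the other generator after that round. Let $A_i$ be the absolute value of the pivot's coefficient after round $i$. Then $A_i\le B+A_{i-1}v_{i+1}/v_i$, where $A_0\le H$.

We have $v_{i+1}<v_i$, and $v_{i+1}\le v_{i-1}/2$ for $i\ge2$. Therefore $A_1\le2B$ and $A_i\le2B+A_{i-2}/2$. So $A_i\le4B$ for all $i$.

*Coefficients within a round.* Suppose that $g$ is to be subtracted $n_t$ times from $t$. Schedule the $i$-th of these subtractions at time $i/n_t$, breaking ties arbitrarily. At time $\xi\in[0,1]$, the number performed differs from $\xi n_t$ by at most one. So $a_g$ differs by at most $\sum_{t\ne g}|a_t|\le5B$ from a convex combination of its values before and after the round. Thus $|a_g|\le9B$ throughout.

The same estimates cover the final round. Each of the $O(P)$ runs multiplies the bound $H$ by a polynomial factor, and the initial and added equations have polynomially bounded coefficients. The lemma follows. ∎

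### 5.3 The Automaton of a System

Let $S$ have size $n$, and put $N=2n$, so that $K=56n+15$. The automaton $\mathcal A_S$ has the small systems, over a fixed set of $N$ names, as its main states. The solved ones are final. Main states are connected by all case splits between them and by the automata of all templates, restricted to the coefficient bound of Lemma 10. Renamings into the fixed set of names are included in the labels. An initial transition maps each variable of $S$ to its first copy in $S^\circ$.

**Theorem 11.** *For every system $S$ of size $n$, the following hold.*

1. *Up to renaming, $\mathcal A_S$ accepts exactly the principal solutions of $S$.*
2. *Every weight of $S$ has the form $\ell'\circ\pi$ with $\pi$ accepted. For every accepted $\pi$ and every positive $\ell'$, the solutions with lengths $\ell'\circ\pi$ are exactly the $\alpha\circ\pi$ with $|\alpha(z)|=\ell'(z)$ for all $z$.*
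3. *States and labels have size polynomial in $n$, and transitions can be recognised in polynomial time. Hence $\mathcal A_S$ can be output in polynomial space.*

*Proof.* By Lemmas 6 and 9, every accepted $\pi$ is a composition of tight steps from $S^\circ$ to a solved system. By Lemma 1, it is principal and satisfies the second sentence of (2).

For any weight $\ell$, the pair $(S^\circ,\ell)$ is coherent and $S^\circ$ is small. Repeated use of Theorem 7 reaches a solved system. By Lemma 10, these steps form a path of $\mathcal A_S$. This completes (2).

In particular, every solution is an instance of an accepted one. A principal solution is therefore a renaming of an accepted one, which proves (1). Statement (3) follows from the construction, with coefficients written in binary. ∎

## 6 Extensions

We use one operation on $\mathcal A_S$ several times. Given a finite monoid $M$, *annotate* each state with a map $\mu$ from its alphabet to $M$. Keep a transition labelled $\theta$ between annotations $\mu$ and $\mu'$ if $\mu=\mu'\circ\theta$. On a path accepting $\pi$, the first annotation is then the last one composed with $\pi$.

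If the elements of $M$ have polynomial size and can be multiplied in polynomial time, then reachability in the annotated automaton is in PSPACE.

### 6.1 Constants and Regular Constraints

A *unifier* of equations with constants maps the variables to non-empty words over $\Sigma$ and a set of parameters, and makes the two sides of each equation equal. Its instances are obtained by substituting non-empty words for the parameters. It is *most general* if it is an instance only of its renamings.

**Corollary 12.** *For word equations with constants, one can construct in polynomial space an automaton that accepts exactly the most general unifiers, up to renaming. Every unifier is an instance of an accepted one.*

*Proof.* Keep those $\pi$ that map the variables $x_a$ to pairwise distinct single letters, and rename these letters to the constants. This can be tested by annotation in the monoid of words over the final names, with all words of length at least two identified.

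Every unifier is an instance of some $\pi$ accepted by $\mathcal A_S$, and that $\pi$ must pass the test. The solutions that pass it are most general because they are principal. ∎

For regular constraints given by finite automata, annotate by Boolean transition matrices. Require the final matrices to come from non-empty words, and the initial ones to be accepting. A string constraint is satisfiable exactly if, for some guess of its empty variables, this finite graph has an accepting path. Exploring the graph is thus a sound, complete, and terminating procedure, within the known PSPACE bound.

### 6.2 Length Abstraction

Let $\Phi$ be a string constraint, and let $L_x$ be the intersection of the regular languages imposed on $x$. The *length abstraction* of $\Phi$ is the set of vectors $\ell\in\mathbb N^X$ such that the two sides of each equation have equal length and each $L_x$ contains a word of length $\ell(x)$.

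A vector is *realised* if it lists the lengths of all variables in some model. The abstraction is *exact* if all its vectors are realised. For example, it is exact for $xaby=yz$ but not for $xaby=yabx$ (Lin and Majumdar, 2021).

**Theorem 13.** *Let $\Phi$ be a conjunction of word equations and regular constraints.*

1. *It is decidable whether the length abstraction of $\Phi$ is exact. If $\Phi$ has no regular constraints, this problem is in PSPACE.*
2. *Suppose that $\Phi$ has no regular constraints and $|\Sigma|\ge2$. For a variable $x$, one can decide in PSPACE whether some realised vector determines the value of $x$, that is, whether all models with those lengths agree on $x$.*

*Proof.* Treat each guess of the empty variables separately, and let $S$ be the resulting system. By Theorem 11(2), it suffices to consider the vectors $\ell'\circ\pi$ with $\pi$ accepted. Their solutions are the corresponding instances of $\pi$.

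Suppose first that there are no regular constraints. The vector $\ell'\circ\pi$ is in the abstraction exactly if every $\pi(x_a)$ is a single letter of weight one. It is then realised exactly if these letters are distinct.

So the abstraction is inexact if and only if some accepted $\pi$ maps all $x_a$ to single letters and two of them to the same letter. The annotation from Corollary 12 tests this in PSPACE.

For (2), a realised vector determines $x$ exactly if $x$ was guessed empty or $\pi(x)$ uses only the letters $\pi(x_a)$. We test this by an additional annotation in the monoid of sets of letters under union.

Now allow regular constraints. Let $\mu\colon\Sigma^*\to M$ be a morphism to a finite monoid that recognises all $L_x$, including the $L_{x_a}$. Put $M_j=\mu(\Sigma^j)$. These sets are the powers of $M_1$ in the finite monoid $2^M$, so they can be listed. Let $Z$ be the alphabet of $\pi$.

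- The vector $\ell'\circ\pi$ is in the abstraction exactly if $M_{\ell'(\pi(x))}$ meets $\mu(L_x)$ for every $x$.
- It is realised exactly if one can choose an element of $M_{\ell'(z)}$ for each $z\in Z$ so that every $\pi(x)$ evaluates into $\mu(L_x)$.

Both conditions depend only on the sets $M_{\ell'(z)}$ and on the map $(2^M)^Z\to(2^M)^X$ induced by $\pi$. There are finitely many such maps between the alphabets of any two states, and they compose along paths. We can therefore compute those induced by accepted morphisms, and check each against all choices of the sets. ∎

**Discussion.** The table summarises the two procedures. Both start from the linearised system and may split any equation.

| Rules | Width kept | Result |
|---|---|---|
| Case split | $2^{O(n)}$ | decides satisfiability of a word equation |
| Case split and wrap | $56n+15$ | gives exactly the principal solutions; decides satisfiability with regular constraints |

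Unlike the graph of a quadratic equation, $\mathcal A_S$ may accept a solution along several paths. We have not implemented either procedure.

## 7 Related Work

Lentin (1972) described principal solutions by elementary transformations, and Plotkin (1972) used case splitting to enumerate associative unifiers. Makanin (1977) proved that satisfiability is decidable. Jaffar (1990) built on his algorithm to enumerate a minimal complete set of unifiers, halting when that set is finite.

Plandowski (2004, 2006) gave the PSPACE bound and a finite graph of all solutions. Jeż (2016) obtained both by recompression, and Diekert et al. (2016) added involution and regular constraints. Ciobanu et al. (2016) described all solutions by an automaton over morphisms, the format that we use. Sela (2016) developed Makanin–Razborov diagrams for free semigroups. These descriptions cover every principal solution but do not separate the principal solutions from their instances. To our knowledge, Theorem 11 is the first finite description of exactly the principal solutions of an arbitrary system. Theorem 13 depends on that exactness.

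Closest to our setting is the work of Chen et al. (2023), from which we take the use of copies $x=x'$ to control occurrences. Lin and Majumdar (2021) use the quadratic graph to describe realised lengths. Przybocki and Barrett (2025) study termination of splitting guided by length information. Eisenhofer et al. (2026) extend the Nielsen transformation by powers of ground terms, without a termination guarantee. Hague et al. (2025) show that splitting, regular propagation, and cuts cannot close a finite proof tree for every unsatisfiable constraint. Our procedures instead exhaust a finite graph.

Several of our tools have precedents. The pairing of positions is standard; see Plandowski and Rytter (1998). Treating long overlaps before short ones is inspired by the narrowing of systems of isometries in Gaboriau et al. (1994), and by Plandowski's factorisations at successive scales. Agol et al. (2006) merge periodic interval pairings by a Fine–Wilf argument when the lengths are given. Linear systems for the exponents of periodic factors go back to Makanin, and the proportional schedule in Lemma 10 is an elementary Steinitz-type argument.
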